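# A Dimension Formula for Competitive Equilibria in Electricity Markets with Several Transmission Companies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several transmission companies (TransCos) own a meshed grid, a competitive equilibrium requires nodal prices at which their separately chosen voltage angles agree. We determine how many load profiles admit such prices in the lossy market model of Miehling and Teneketzis. For $N$ buses and generic line data, these loads form a set of dimension exactly $2N-1-\nu$. Here $\nu$ is the largest size of a set of lines that is covered by two spanning trees and contains no cycle with a single owner. We also characterize the ownership patterns under which no power flows in any equilibrium. Finally, we find the least number of additional prices that restores equilibrium, and a sharp bound on the compensation needed without them in an uncongested grid.

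## I. INTRODUCTION

Restructuring has left many synchronous grids with several transmission owners. Equilibrium models with losses, however, usually assign the whole network to one agent [2], [3]. Miehling and Teneketzis [1] instead partition the lines among TransCos, each of which buys and sells power at the locational marginal prices (LMPs) of its buses. Their definition of competitive equilibrium requires every TransCo to maximize its own surplus.

Their mechanism maximizes the *sum* of these surpluses. The joint maximizer need not be optimal for each company, and for this reason the equilibrium assertion of [1, Thm. 1] can fail (see Section VI). The welfare optimality of the outcome is unaffected. This raises the question studied here: given who owns which line, for how many load profiles does an equilibrium exist, and which lines can it use?

It is well known that loop flow creates externalities. Wu et al. [4] show that an efficient dispatch may send power toward a lower price, and Chao and Peck [5] internalize such effects with capacity rights. Later designs price admittance [6], [7], pay each line the nodal value of its flows [8], or price each line's flow equation [9]. To our knowledge, none of this work determines which outcomes LMPs alone can support. The closest mathematics is Whiteley's theory of planar drawings with prescribed edge directions [10]. For generic directions, every such drawing of two edge-disjoint spanning trees collapses to a point [11, Lemma 11]. That theory turns out to describe the linearization of our problem when each TransCo owns a forest. We treat the nonlinear problem, with line limits and arbitrary ownership.

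The contributions are threefold. **1) Existence:** we compute the exact dimension of the set of loads that admit an equilibrium (Theorem 1). If some cycle has two owners, uncongested equilibria are exceptional for *all* admittances (Theorem 3). **2) Collapse of trade:** we characterize the ownership patterns that generically force every equilibrium flow to vanish (Theorem 2). **3) Remedies:** we give the exact number of additional prices needed (Theorem 4) and a sharp bound on lost opportunity cost (Theorem 5).

## II. ENERGY MARKET MODEL

The network $(\mathcal N,\mathcal E)$ is a connected simple graph on $N\ge2$ buses. TransCo $i$ owns the lines $\mathcal E^i$, and these sets partition $\mathcal E$. A cycle is *mixed* if its lines have more than one owner. Orient each line $e=(n,m)$. For angles $\theta$ and prices $\lambda$, write
$$\delta_e=\theta_n-\theta_m,\qquad d_e=\lambda_n-\lambda_m,\qquad \sigma_e=\lambda_n+\lambda_m .$$
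All agents take prices as given. The first four assumptions follow [1].

**Assumption 1 (convex DC approximation).** Line $e$ draws $B_e\delta_e+\frac12G_e\delta_e^2$ from bus $n$ and $-B_e\delta_e+\frac12G_e\delta_e^2$ from bus $m$, where $B_e,G_e>0$. Summing over lines gives the injections $f(\theta)$. We put $\rho_e=B_e/G_e$.

**Assumption 2 (limits).** Each line satisfies $|\delta_e|\le\gamma_e$, with $\gamma_e>0$. This covers the flow limits of [1] and symmetric stability limits. Only angle differences matter, and we set $\theta_1=0$. An operating point is *uncongested* if no limit binds.

**Assumption 3 (strong convexity).** Costs are strongly convex and utilities strongly concave, on compact intervals. The optimal generation minus elastic demand at bus $n$ is therefore a nondecreasing Lipschitz function $z_n(\lambda_n)$.

**Assumption 4 (positive edge-wise sums).** Prices lie in $\Lambda=\{\lambda:\sigma_e>0\text{ for all }e\}$.

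**Assumption 5 (responsive supply).** Near some $\lambda_0>0$ all $z_n$ are $C^1$, and $\sum_nz_n'(\lambda_0)>0$. This is used only for the lower bound in Theorem 1(iii).

The *line data* are $\omega=(B_e,G_e,\gamma_e)_{e\in\mathcal E}$. A statement holds for *generic* data if it holds outside the zero set of a nonzero polynomial in $\omega$. Dimension means Hausdorff dimension.

## III. SURPLUSES & COMPETITIVE EQUILIBRIA

### A. Supported Pairs

The merchandizing surplus of line $e$ is $\psi_e=-B_ed_e\delta_e-\frac12G_e\sigma_e\delta_e^2$. Put $\Psi^i=\sum_{e\in\mathcal E^i}\psi_e$ and $\Psi=\sum_i\Psi^i$. For $\lambda\in\Lambda$, let $\theta(\lambda)$ be the unique maximizer of $\Psi$ under the limits.

**Definition 1.** A pair $(\theta,\lambda)$ with $\lambda\in\Lambda$ is *supported* if, for every $i$, $\theta$ maximizes $\Psi^i(\cdot,\lambda)$ subject to the limits on $\mathcal E^i$. It is a *competitive equilibrium* for the net inelastic load $s\in\mathbb R^N$ if also
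$$s=z(\lambda)-f(\theta).\tag{1}$$
The set of loads that admit an equilibrium is $\mathcal S$.

This is [1, Def. 1] with exact power balance. Allowing a mismatch $\varepsilon$ only replaces $\mathcal S$ by its $\varepsilon$-neighborhood.

Let $A$ be the line–bus incidence matrix, so that $\delta=A\theta$. Let $\hat A$ be the incidence matrix of the *disjoint* union of the TransCos' networks. Then $\ker A^\top$ is the space of circulations, and $\ker\hat A^\top$ is the subspace spanned by single-owner cycles. Define
$$J_e=-\partial\psi_e/\partial\delta_e=B_ed_e+G_e\sigma_e\delta_e .$$
By the KKT conditions, a pair within the limits is supported if and only if some $\eta\in\mathbb R^{\mathcal E}$ satisfies
$$\hat A^\top(J+\eta)=0,\qquad \eta_e\delta_e\ge0,\qquad \eta_e=0\ \text{ if }|\delta_e|<\gamma_e. \tag{2}$$
With $A$ in place of $\hat A$, the same conditions characterize $\theta=\theta(\lambda)$.

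A line is *idle* if $\delta_e=d_e=0$. The connected components of the graph of idle lines on $\mathcal N$ form the *idle partition* of the pair. The pairs $(0,\lambda_0\mathbf 1)$ with $\lambda_0>0$ are called *flat*. They are always supported.

### B. The Ownership Index

For $Y\subseteq\mathcal E$, let $\hat r(Y)$ be the rank of the corresponding rows of $\hat A$. It is the largest size of a subset of $Y$ with no single-owner cycle. Throughout, $\mathcal P$ denotes a partition of the buses into connected parts, and $\partial\mathcal P$ the set of lines joining different parts. Define
$$\Delta(\mathcal P)=2|\mathcal P|-1-\hat r(\partial\mathcal P),\qquad \Delta=\max_{\mathcal P}\Delta(\mathcal P).$$
Let $\nu$ be the maximum of $\hat r(F_1\cup F_2)$ over all pairs of forests $F_1,F_2\subseteq\mathcal E$.

**Lemma 1.** We have $\Delta=2N-1-\nu$, and $\Delta$ is computable in polynomial time. Moreover $1\le\Delta\le N$, with $\Delta=N$ if and only if no cycle is mixed.

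*Proof:* See Appendix A. ∎

## IV. ANALYSIS

### A. Dimension of the Equilibrium Set

**Theorem 1.** For generic line data the following hold.

(i) The supported pairs with idle partition $\mathcal P$ form a set of dimension at most $\Delta(\mathcal P)$. This set is empty if $\Delta(\mathcal P)\le0$.

(ii) Near each flat pair, the supported pairs form an analytic manifold of dimension $\Delta$. There is a unique coarsest partition $\mathcal P^*$ with $\Delta(\mathcal P^*)=\Delta$. The lines inside its parts are idle on the whole manifold, and at almost every point no other line is idle.

(iii) $\dim\mathcal S=\Delta=2N-1-\nu$.

*Proof:* Given $\mathcal P$, put $k=|\mathcal P|$ and $Y=\partial\mathcal P$. Let $L$ be the space of pairs that are constant on each part, and let $V=\hat A^\top\mathbb R^Y$. Then $\dim L=2k-1$ and $\dim V=\hat r(Y)$.

*Part (i):* We use the fiber dimension theorem [12, Ch. 4]. It says that, for a coordinate projection of a semialgebraic set, the points whose fiber has dimension $j$ form a semialgebraic set $X_j$, whose preimage has dimension $\dim X_j+j$.

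Let $\mathcal I$ be the semialgebraic set of tuples $(\omega,\theta,\lambda,y)$ such that:

- $(\theta,\lambda)\in L$, $\lambda\in\Lambda$, and no line of $Y$ is idle;
- $y\in\mathbb R^Y\cap\ker\hat A^\top$;
- each $e\in Y$ satisfies $\gamma_e=|\delta_e|$ or $B_ed_e+G_e\sigma_e\delta_e=y_e$.

By (2), every supported pair with idle partition $\mathcal P$ gives a point of $\mathcal I$, with $y=J+\eta$.

Fix $(\theta,\lambda,y)$. For $e\in Y$ we have $(d_e,\sigma_e\delta_e)\neq(0,0)$, so the last condition confines $(B_e,G_e,\gamma_e)$ to a union of two planes. Hence
$$\dim\mathcal I\le(2k-1)+\big(|Y|-\hat r(Y)\big)+\big(3|\mathcal E|-|Y|\big)=3|\mathcal E|+\Delta(\mathcal P).$$
Now project onto $\omega$. The data whose fiber is nonempty and has dimension above $\Delta(\mathcal P)$ form a semialgebraic set of dimension below $3|\mathcal E|$, so they are nongeneric. Finally, each fiber is invariant under positive scaling of $(\lambda,y)$. A nonempty fiber therefore has dimension at least one.

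*Part (ii):* No limit binds near a flat pair, so the supported pairs there are the zeros of $\Phi=\hat A^\top J$. With $B$ and $G$ viewed as diagonal matrices, the derivative of $\Phi$ at the flat pair is
$$M(\dot\theta,\dot\lambda)=\hat A^\top\big(2\lambda_0GA\dot\theta+BA\dot\lambda\big).$$
Take forests $F_1,F_2$ attaining $\nu$, and temporarily let $G$ and $B$ be their indicator functions. The rows of $A$ indexed by a forest are independent, so $M$ then has range $\hat A^\top\mathbb R^{F_1\cup F_2}$ and rank $\nu$. Minors are polynomial in the data, and the rank does not depend on $\lambda_0$. Thus $\operatorname{rank}M\ge\nu$ for generic data.

Let $\mathcal P$ be any partition with $\Delta(\mathcal P)=\Delta$. By Lemma 1,
$$\operatorname{rank}M\ge\nu=\dim L^\perp+\dim V.$$
On $L$ the vector $J$ vanishes outside $Y$, so $\Phi(L)\subseteq V$ and $M(L)\subseteq V$. The rank inequality forces $M(L)=V$. It also forces $QM$ to be injective on $L^\perp$, where $Q$ is the orthogonal projection onto $V^\perp$.

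Write a nearby pair as $u+v$, with $u\in L$ and $v\in L^\perp$. Since $Q\Phi(u)=0$,
$$\|\Phi(u+v)\|\ \ge\ \Big\|\int_0^1Q\,D\Phi(u+tv)\,v\,dt\Big\|\ \ge\ c\|v\| \tag{3}$$
for some $c>0$, in a sufficiently small neighborhood. All nearby zeros of $\Phi$ therefore lie in $L$. There $\Phi:L\to V$ is a submersion, so its zeros form a manifold of dimension $\dim L-\dim V=\Delta$.

We have shown that every maximizing partition refines the idle partition at each point of this manifold. By (i), the idle partition is itself maximizing outside a subset of smaller dimension. It is then the coarsest maximizing partition.

*Part (iii):* The map (1) is locally Lipschitz, so (i) gives $\dim\mathcal S\le\Delta$. For the reverse inequality, take $\lambda_0$ from Assumption 5. It suffices to show that (1) is an immersion of the manifold in (ii) at the flat pair.

A tangent vector lies in $\ker M$, and hence satisfies
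$$A^\top\big(2\lambda_0GA\dot\theta+BA\dot\lambda\big)=0. \tag{4}$$
Its image is $\dot s=Z\dot\lambda-A^\top BA\dot\theta$, where $Z=\operatorname{diag}z_n'(\lambda_0)$. By (4),
$$\dot\lambda^\top\dot s=\dot\lambda^\top Z\dot\lambda+2\lambda_0\,\dot\theta^\top A^\top GA\dot\theta .$$
If $\dot s=0$, both nonnegative terms vanish, so $\dot\theta=0$. Then $\dot\lambda$ is constant by (4), and it is zero because $\operatorname{tr}Z>0$. ∎

Applying the proof to a single owner shows that the joint maximization of [1] clears an open set of loads at positive prices. If one cycle is mixed, almost none of these loads has an equilibrium.

### B. Collapse of Trade

**Theorem 2.** Consider the condition
$$\hat r(\partial\mathcal P)\ge2|\mathcal P|-1\quad\text{for every }\mathcal P\text{ with at least two parts.}\tag{5}$$

(i) If (5) holds, then for generic data every supported pair is flat. No equilibrium moves any power, whatever the costs, utilities and loads.

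(ii) If (5) fails, a nonempty open set of data admits supported pairs with $\theta\ne0$.

*Proof:* *Part (i):* By Theorem 1(i), the idle partition has only one part.

*Part (ii):* Suppose first that $\Delta\ge2$. A supported pair with $\theta=0$ satisfies $A^\top BA\lambda=0$ and is flat. The flat pairs form a curve, so Theorem 1(ii) supplies other pairs for all generic data.

Now let $\Delta=1$, and take $\mathcal P$ with $k\ge2$ parts and $\hat r(Y)\le2k-2$. By Lemma 1, there are disjoint spanning trees $F_1,F_2$ whose rows in $\hat A$ are independent. Each set $Y_j=F_j\cap Y$ connects the parts, so $|Y_j|\ge k-1$. It follows that $|Y_j|=k-1$ and that the rows indexed by $Y_1\cup Y_2$ form a basis of $V$.

Number the parts, with bus 1 in the first. On part $j$ put $\lambda=j$ and $\theta=1-j$, so that $\delta_e=-d_e$. Choose the data on $Y$ as follows.

- On $Y_1$: $G_e=1$, $B_e=\sigma_e+1$ and $\gamma_e=|\delta_e|$.
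- On $Y_2$: $G_e=1$, $B_e=\sigma_e$ and $\gamma_e>|\delta_e|$.
- On the rest of $Y$: $G_e=B_e=0$ for now, and $\gamma_e>|\delta_e|$.

The remaining data are arbitrary and positive. Then (2) holds with $\eta_e=\delta_e$ on $Y_1$ and $\eta_e=0$ elsewhere.

Consider the equations $|\delta_e|=\gamma_e$ for $e\in Y_1$, together with $\hat A^\top(J+\eta)=0$ in $V$. The unknowns are $(\theta,\lambda)\in L$ with $\lambda_1=1$, and $\eta\in\mathbb R^{Y_1}$. There are $3(k-1)$ equations and as many unknowns.

In the linearized homogeneous system, the first equations give $\dot\theta=0$. Independence of the rows then gives $\dot J_e+\dot\eta_e=0$ on $Y_1$, and
$$0=\dot J_e=2(\lambda_m\dot\lambda_n-\lambda_n\dot\lambda_m)\quad\text{on }Y_2.$$
Since $Y_2$ connects the parts, $\dot\lambda=0$, and hence $\dot\eta=0$. By the implicit function theorem, the solution and its strict inequalities persist for all nearby data. These include an open set of positive data. ∎

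**Corollary 1.** Every 4-edge-connected network can be divided among three TransCos so that (5) holds. With two TransCos, (5) never holds.

*Proof:* A 4-edge-connected graph has two disjoint spanning trees, by the Tutte–Nash-Williams theorem [13, Ch. 51]. Give these to two companies and the remaining lines to a third. For $k\ge2$ parts, the trees contribute at least $2k-2$ to $\hat r(\partial\mathcal P)$. If they contribute exactly that, the third company adds at least one, because $|\partial\mathcal P|\ge2k$. With two TransCos, $\hat r(\mathcal E)\le2N-2$, so the partition into single buses violates (5). ∎

Being supported is a condition on each company separately. Theorem 2(i) therefore also applies to any group of TransCos whose lines form a connected network satisfying (5). Those lines are idle in every equilibrium, whatever the rest of the grid looks like.

### C. Arbitrary Admittances

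When all $\rho_e$ are equal, $M$ has rank only $N-1$, and the obstruction disappears to first order. One might therefore hope to restore equilibrium by tuning the admittances. This fails in an uncongested grid.

Let $\bar J(\lambda)$ be the value of $J$ at the maximizer of $\Psi$ *without* limits. It is rational in $(\lambda,B,G)$ and lies in $\ker A^\top$.

**Lemma 2.** If some cycle is mixed, then for all positive $B,G$ the function $\hat A^\top\bar J$ is not identically zero on $\Lambda$.

*Proof:* See Appendix B. ∎

**Theorem 3.** Let the line data be arbitrary. If no cycle is mixed, every pair $(\theta(\lambda),\lambda)$ is supported. Otherwise, the loads that admit an uncongested equilibrium form a set of dimension at most $N-1$.

*Proof:* Without mixed cycles, $\ker\hat A^\top=\ker A^\top$, and the two versions of (2) coincide. Otherwise, the prices of uncongested supported pairs lie in a proper algebraic subset of $\Lambda$, by Lemma 2. The load (1) is a locally Lipschitz function of these prices. ∎

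## V. RESTORING EQUILIBRIUM

### A. Loop Prices

A *loop market* is a fixed circulation $w\in\ker A^\top$. At price $\pi$, it pays $\pi w_e\delta_e$ to the owner of each line $e$. These payments sum to zero whenever the TransCos' angles agree. A family of loop markets *supports* a pair if, at some prices for these markets, $\theta$ maximizes each TransCo's surplus including the payments. Put
$$\beta=\hat r(\mathcal E)-(N-1)=\dim\ker A^\top-\dim\ker\hat A^\top .$$

**Lemma 3.** For generic data, the values of $\bar J$ on any nonempty open subset of $\Lambda$ span $\ker A^\top$.

*Proof:* See Appendix C. ∎

**Theorem 4.** There are $\beta$ loop markets that support every pair $(\theta(\lambda),\lambda)$. For generic data, no smaller family does so, even for $\lambda$ restricted to a neighborhood of a uniform price.

Sufficiency is ordinary duality, in the spirit of [5]–[7], [9]. The new assertion is the lower bound.

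*Proof:* Choose circulations $w^1,\dots,w^\beta$ spanning a complement of $\ker\hat A^\top$ in $\ker A^\top$. At the joint maximizer, $J+\eta$ is a circulation. Hence $J+\eta-\sum_l\pi_lw^l\in\ker\hat A^\top$ for suitable $\pi$. These are the TransCos' KKT conditions with the payments included.

Near a uniform price no limit binds. Any supporting family must therefore satisfy $\bar J(\lambda)\in\ker\hat A^\top+\operatorname{span}\{w^l\}$ there. By Lemma 3, it has at least $\beta$ members. ∎

### B. Lost Opportunity Cost

Alternatively, the operator can impose $\theta(\lambda)$ and compensate the TransCos. The total compensation is $U=\sum_i\max\Psi^i-\Psi$, where $\Psi$ is evaluated at $\theta(\lambda)$. Without congestion $\sum_eJ_e\delta_e=0$, so $\Psi=\frac12\sum_e\sigma_eG_e\delta_e^2$. This is the market value of the losses. For positive nonuniform prices, define
$$\tau=\max_e\frac{|d_e|}{\sigma_e},\qquad \kappa=\frac{\rho_{\max}}{\rho_{\min}}\cdot\frac{\operatorname{artanh}\tau}{\tau}.$$

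**Theorem 5.** (i) If $\lambda>0$ is nonuniform and $\theta(\lambda)$ is uncongested, then
$$U\le\frac{(\kappa-1)^2}{4\kappa}\,\Psi .$$

(ii) The factor is sharp, in the limit $\tau\to0$, for every ownership with a mixed cycle and every value of $\rho_{\max}/\rho_{\min}$.

(iii) For generic data, near a flat pair, $U$ is at least a positive constant times the losses on the lines inside the parts of $\mathcal P^*$.

*Proof:* *Part (i):* Use the inner product on $\mathbb R^{\mathcal E}$ with weights $G_e\sigma_e$. Put $y_e=\rho_ed_e/\sigma_e$ and $u=\frac12A\log\lambda$. The total surplus is $-\langle y,\delta\rangle-\frac12\|\delta\|^2$. Maximizing line by line gives $U+\Psi\le\frac12\|y\|^2$. Since $\theta(\lambda)$ is also the unconstrained joint maximizer, testing multiples of $u$ gives $\Psi\ge\langle y,u\rangle^2/(2\|u\|^2)$.

We have $d_e/\sigma_e=\tanh u_e$. Hence $y_e=h_eu_e$ with $h_e\in[a,\kappa a]$, where $a=\rho_{\max}/\kappa$. As in the classical proof of the Kantorovich inequality, $(h_e-a)(\kappa a-h_e)\ge0$ yields
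$$(1+\kappa)a\langle y,u\rangle\ge\|y\|^2+\kappa a^2\|u\|^2\ge2a\sqrt\kappa\,\|y\|\|u\|.$$
Thus $\Psi\ge\frac{4\kappa}{(1+\kappa)^2}(U+\Psi)$, which is the claim.

*Part (ii):* Fix $\kappa_0\ge1$. Split a mixed cycle into one line and a path of $\ell$ lines. Set $(G,\rho)=(1,\kappa_0)$ on the line, $(\kappa_0\ell,1)$ on the path, and $(\epsilon,1)$ off the cycle. Let $x\in\mathbb R^N$ drop by $1/\ell$ along each line of the path, and put $\lambda_n=e^{2tx_n}$.

As $t\to0$ the limits become inactive, and with $\delta=t\xi$,
$$\psi_e/t^2\to-G_e\big(2\rho_e(Ax)_e\xi_e+\xi_e^2\big).$$
Now let $\epsilon\to0$. The terms off the cycle are bounded above by $O(\epsilon)$ and tend to zero at fixed $\xi$, so they drop out of the maxima. Each company's share of the cycle is a forest, so the separate maxima sum to $\kappa_0^2+\kappa_0$. The joint maximum is
$$\max_\zeta\big[4\kappa_0\zeta-(1+\kappa_0)\zeta^2\big]=\frac{4\kappa_0^2}{1+\kappa_0}.$$
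Hence $U/\Psi\to(\kappa_0-1)^2/(4\kappa_0)$.

*Part (iii):* Near a flat pair, each TransCo can take a gradient step with a fixed small step size without reaching a limit. Together these steps gain at least a constant times $\|\Phi\|^2$. Now apply (3) with $\mathcal P=\mathcal P^*$, noting that $\delta_e$ depends only on $v$ for lines inside the parts. ∎

For example, $\kappa=2$ gives $U\le\Psi/8$ on a network of any size.

## VI. NUMERICAL EXAMPLES

*Three buses.* Take a triangle with $B_e=G_e=\gamma_e=1$. One TransCo owns $\{1,2\}$ and $\{2,3\}$, and another owns $\{3,1\}$. Bus 1 is their common slack bus. Each bus has a generator with cost $p^2/4$ on $[0,10]$. At $\lambda=(1,2,3)$, the joint maximizer has
$$(\delta_{12},\delta_{23},\delta_{31})=(15,9,-24)/47.$$
It clears the positive load $s=2\lambda-f(\theta)$, and the assumptions of [1] hold. This outcome uniquely maximizes the Lagrangian, so it is the unique welfare optimum.

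Any equilibrium is welfare optimal. It must therefore have generation $(2,4,6)$, and hence these same prices. At these prices, however, the TransCos choose $(\frac13,\frac15,-\frac12)$. These differences sum to $\frac1{30}$ around the cycle, so no equilibrium exists.

*Five buses.* Let three TransCos own the lines $\{12,14,23,25\}$, $\{13,15,24,34\}$ and $\{35\}$. Each owns a tree, so $\hat r(Y)=|Y|$. A part with $j\le4$ buses contains at most $2j-2$ lines. A partition into $k\ge2$ parts thus has at least $9-(10-2k)=2k-1$ crossing lines. By Theorem 2, for generic data this grid carries no power in any equilibrium.

*Fourteen buses.* In the IEEE example of [1], the two TransCos own connected networks on 7 and 10 buses. Taking a spanning tree of each gives $\nu=\hat r(\mathcal E)=15$. For generic data on this layout, the loads that admit an equilibrium form a 12-dimensional subset of $\mathbb R^{14}$, and exactly two loop prices are needed.

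## VII. CONCLUSIONS & FUTURE WORK

For generic line data, the pattern of ownership alone determines the dimension of the set of loads that LMPs can clear. A single mixed cycle makes this set null, and condition (5) eliminates trade altogether. Exactly $\beta$ loop prices restore equilibrium. Theorems 1, 2 and 4 allow congestion, whereas the bounds in Theorems 3 and 5 do not. Bounding the compensation under congestion, and including reactive power, remain open.

## APPENDIX

### A. Proof of Lemma 1

Let $r(X)$ be the largest size of a forest in $X$. By the matroid union theorem [13, Ch. 42], unions of two forests are the independent sets of a matroid with rank function
$$r_2(X')=\min_{X\subseteq X'}\big(2r(X)+|X'\setminus X|\big).$$
The number $\nu$ is the largest size of a set that is independent for both $r_2$ and $\hat r$. By Edmonds' intersection theorem [13, Ch. 41], it is computable in polynomial time and equals $\min_{X'}\big(r_2(X')+\hat r(\mathcal E\setminus X')\big)$.

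Since $|X'\setminus X|+\hat r(\mathcal E\setminus X')\ge\hat r(\mathcal E\setminus X)$, some $X$ satisfies $\nu\ge2r(X)+\hat r(\mathcal E\setminus X)$. Let $\mathcal P$ consist of the components of $(\mathcal N,X)$. Then
$$\nu\ge2(N-|\mathcal P|)+\hat r(\partial\mathcal P)=2N-1-\Delta(\mathcal P).$$
The reverse inequality holds for every $\mathcal P$, because a forest has at most $N-|\mathcal P|$ lines inside the parts. This proves the formula.

Clearly $N-1\le\nu\le2N-2$. If no cycle is mixed, then $\hat r=r$ and $\nu=N-1$. If a cycle $C$ is mixed, pick $e\in C$ and extend $C\setminus\{e\}$ to a spanning tree $F_1$. The only cycle of $F_1\cup\{e\}$ is $C$, so $\nu\ge N$. ∎

### B. Proof of Lemma 2

Ignore the limits. For $\lambda\ge0$, let $W(\lambda)=\sup_\theta\Psi$ and $\hat W(\lambda)=\sum_i\sup_\theta\Psi^i$. Both are finite, because $|d_e|\le\sigma_e$. If $\hat A^\top\bar J\equiv0$, then $W=\hat W$ at positive prices. As $t\downarrow0$, each $\psi_e$ at $\lambda+t\mathbf 1$ increases to its value at $\lambda$, so the equality would extend to all $\lambda\ge0$. We construct $\lambda\ge0$ with $W(\lambda)<\hat W(\lambda)$.

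*Step 1: Two special buses.* Choose a bus $a$ at which a mixed cycle changes owner. Let $\Gamma$ be its set of neighbors, and let $\Gamma^j$ consist of those joined to $a$ by a line of TransCo $j$. A *pocket* is a component of the network after $a$ and $\Gamma$ are deleted. A pocket is *shared* if it is adjacent to two different sets $\Gamma^j$.

Call $c\in\Gamma^j$ *exposed* if it is adjacent to a shared pocket or to $\Gamma\setminus\Gamma^j$. The mixed cycle contains a path that avoids $a$ and joins two different sets $\Gamma^j$, so exposed buses exist. Let $b\in\Gamma^i$ be an exposed bus with the largest $\rho_{ab}$.

*Step 2: Angles and auxiliary prices.* For adjacent buses put $q_{nm}=B_{nm}+G_{nm}(\theta_n-\theta_m)$. At prices $\mu$, regard $J$ as a flow, whose value from $n$ to $m$ is $\mu_nq_{nm}-\mu_mq_{mn}$. Taking $a$ as the angle reference, set $\theta_a=0$ and $\theta_c=\rho_{ac}$ for $c\in\Gamma$. Set $\mu_b=1$, and $\mu=0$ at $a$ and on the rest of $\Gamma$.

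On each shared pocket adjacent to $b$, set $\theta_n=\theta_b$. Its neighbors $c\in\Gamma$ are exposed, so $\theta_c\le\theta_b$ and $q_{nc}>0$. Define $\mu$ on the pocket by flow conservation:
$$\mu_n\sum_mq_{nm}=\sum_m\mu_mq_{mn}.$$
The matrix of this system is the $B$-weighted Laplacian of the pocket plus a nonzero nonnegative diagonal matrix. Its inverse is entrywise positive. The source term from $b$ is nonnegative and nonzero, so $\mu>0$ on the pocket.

On every other pocket set $\mu=0$. Put $\theta_n=\theta_b+\rho_{bn}$ at its buses adjacent to $b$, and choose its other angles arbitrarily. Then $J=0$ on all lines meeting that pocket.

The flow $J$ is now conserved at every pocket bus. Each line entering $\Gamma\setminus\Gamma^i$ carries nonnegative flow into that set. At least one carries positive flow, because $b$ is exposed. Hence some $\Gamma^j$ with $j\ne i$ has net inflow $I>0$, none of which comes from $a$.

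*Step 3: Comparison.* Let $\lambda=\mathbf 1_a+\epsilon\mu$, where $\mathbf 1_a$ is the indicator of bus $a$. The surplus is linear in prices. For $x$ with $x_a=0$, concavity and flow conservation give constants $k_c$ such that
$$\Psi(\theta+x,\lambda)-\Psi(\theta,\lambda)\le\sum_{c\in\Gamma}\Big(-\tfrac12G_{ac}x_c^2+\epsilon k_cx_c\Big).$$
Thus $W(\lambda)\le\Psi(\theta,\lambda)+O(\epsilon^2)$.

Now let TransCo $j$ raise its angles on $\Gamma^j\cup\{a\}$ by $t$, and let every other TransCo raise its angles on $\Gamma^j$ by $t$. No angle difference on a line at $a$ changes. The total gain is $\epsilon(It-Ct^2)$, with $C$ independent of $\epsilon$ and $t$. Fix a small $t>0$. Then $\hat W(\lambda)>W(\lambda)$ for small $\epsilon>0$. ∎

### C. Proof of Lemma 3

First take $B_e=G_e=1$. Then $\bar J=\Sigma(I-\Pi)(d/\sigma)$, where $\Sigma=\operatorname{diag}\sigma_e$ and $\Pi$ is the $\Sigma$-orthogonal projection onto the range of $A$. For $\lambda_n=e^{2\epsilon x_n}$ we have $d/\sigma=\tanh(\epsilon Ax)$, entrywise. The projection removes the linear term, so
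$$\bar J/\epsilon^3\to-\tfrac23\,\Pi_0\,(Ax)^3 ,$$
where $\Pi_0$ is the orthogonal projection onto $\ker A^\top$.

The polynomials $(x_n-x_m)^3$, one for each line, are linearly independent, because each monomial $x_n^2x_m$ occurs in only one of them. The vectors $(Ax)^3$ therefore span $\mathbb R^{\mathcal E}$, and the values of $\bar J$ span $\ker A^\top$.

Fix price vectors at which these values form a basis. A corresponding minor is a nonzero rational function of $(B,G)$, so the values span for generic data. Finally, a linear functional that annihilates $\bar J$ on an open set annihilates it on all of $\Lambda$, by rationality. ∎
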